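# A short proof of the law of large dimension for principal component scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Latent Metric Space model of Whiteley, Gray and Rubin-Delanchy, principal component scores are uniformly close, up to an orthogonal transformation, to the images of the latent variables under a kernel feature map. We give a short proof of this theorem. Substituting the model into the eigenvector equation and its normalisation yields two identities. The first says that the scores are nearly a linear image of the features, and the second says that the linear map is nearly orthogonal. No eigenspace perturbation theorem or matrix concentration inequality is needed. The argument also weakens the condition on the dimension: with moments of order $4q$ and sample size $n$, it need only grow faster than $n^{1/q}$, rather than $n$.

## 1 Introduction

Principal component analysis (PCA) is a common first step in the search for clusters, loops and other shapes in high-dimensional data. Whiteley et al. [2022] explained why this can succeed. In their model each data vector records the noisy values of $p$ random fields at a latent location. Their main theorem, a "law of large dimension", states that all $n$ principal component (PC) scores simultaneously approximate a feature map evaluated at those locations. A revised version of that work appeared as Whiteley et al. [2026]. All statements and numbering quoted here refer to the September 2022 version.

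The original proof compares the leading eigenspace of the data Gram matrix with that of its conditional mean. It splits the error into six terms and draws on ten lemmas and a proposition, which in turn use the Davis–Kahan theorem and the matrix Bernstein and Efron–Stein inequalities.

Our aim is to show that the comparison of eigenspaces can be omitted. We bound the error in each score directly by the size of the rows of the Gram matrix error. The proof consists of one deterministic lemma and two scalar probability estimates. Beyond elementary facts, it uses only the classical inequalities of Weyl, Hoeffding and Marcinkiewicz–Zygmund, which are stated in section A.

## 2 The Latent Metric Space model

### 2.1 Model and assumptions

We work in the setting of Whiteley et al. [2022]. The following three ingredients are mutually independent.

**Latent variables.** $Z_1,\dots,Z_n$ are independent draws from a Borel probability measure $\mu$ whose support is a compact metric space $\mathcal Z$.

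**Random fields.** $X_1,\dots,X_p$ are independent, real, square-integrable random fields on $\mathcal Z$, whose laws may differ. They are understood to be jointly measurable, so that they can be evaluated at random locations.

**Noise.** The matrix $\mathbf E\in\mathbb R^{n\times p}$ has independent columns. Its entries have mean zero and variance one, and entries in different rows are uncorrelated.

For a noise level $\sigma\ge0$, one observes the matrix $\mathbf Y\in\mathbb R^{n\times p}$ with entries
$$\mathbf Y_{ij}:=X_j(Z_i)+\sigma\mathbf E_{ij}.$$

**A1.** Each of the functions $(z,z')\mapsto\mathbb E[X_j(z)X_j(z')]$ is continuous.

**A2.** For some $q\ge1$,
$$m:=\max_j\sup_{z}\mathbb E\big[|X_j(z)|^{4q}\big]^{1/(4q)}+\sigma\max_{i,j}\mathbb E\big[|\mathbf E_{ij}|^{4q}\big]^{1/(4q)}<\infty .$$

Under **A1**, the kernel $f(z,z'):=p^{-1}\sum_{j}\mathbb E[X_j(z)X_j(z')]$ has a Mercer expansion $\sum_k\lambda_k^fu_k^f(z)u_k^f(z')$, where $\lambda_1^f\ge\lambda_2^f\ge\dots\ge0$ and the $u_k^f$ are orthonormal in $L_2(\mu)$ [Steinwart and Christmann, 2008, Thm 4.49].

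**A3.** Exactly $r$ of the $\lambda_k^f$ are positive, where $1\le r<\infty$.

The feature map $\phi:\mathcal Z\to\mathbb R^r$ has coordinates $\phi_k:=(\lambda_k^f)^{1/2}u_k^f$, so that
$$f(z,z')=\phi(z)^\top\phi(z'),\qquad \mathbb E[\phi(Z_1)\phi(Z_1)^\top]=\operatorname{diag}(\lambda_1^f,\dots,\lambda_r^f).\tag{1}$$
We abbreviate $\lambda:=\lambda_r^f$ and $\kappa:=\sup_zf(z,z)=\sup_z\|\phi(z)\|_2^2$. Taking the trace in (1), and bounding second moments by $4q$-th moments, gives
$$r\lambda\le\kappa\le m^2.\tag{2}$$

### 2.2 Principal component scores

Suppose $r\le\min\{n,p\}$. Choose orthonormal eigenvectors of $\mathbf Y^\top\mathbf Y$ for its $r$ largest eigenvalues and collect them in $\mathbf V\in\mathbb R^{p\times r}$. The PC scores $\zeta_1,\dots,\zeta_n\in\mathbb R^r$ are the transposed rows of $\mathbf Y\mathbf V$.

## 3 Uniform concentration of PC scores

**Theorem 1.** *Assume **A1**–**A3**. There is a random orthogonal matrix $\mathbf Q\in\mathbb R^{r\times r}$ with the following property. Whenever $\delta\in(0,1)$ and $\epsilon\in(0,1]$ satisfy*
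$$n\ge c_1\left[\frac{\sigma^4}{\epsilon^2}\vee\log\frac r\delta\right]\qquad\text{and}\qquad p\ge c_2\,\frac{n^{1/q}}{\delta^{1/q}\epsilon^2},\tag{3}$$
*we have, with probability at least $1-\delta$,*
$$\max_{i=1,\dots,n}\big\|p^{-1/2}\mathbf Q\zeta_i-\phi(Z_i)\big\|_2\le\epsilon .$$
*With $b_q$ the Marcinkiewicz–Zygmund constant of section A, one may take*
$$c_1=\frac{144(1\vee\kappa)}{\lambda^2}\vee\frac{4\kappa^4}{\lambda^4},\qquad c_2=\frac{576\,(2b_q)^{1/q}\,m^4(1\vee m^2)}{\lambda^2}.$$

Section B of the appendix contains the proof.

### Recovering the original statement

Theorem 1 of Whiteley et al. [2022] has the same assumptions and conclusion, under the conditions
$$n\ge c_1\left[\sigma^2r^{1/2}\left(1\vee\frac{\sigma^2r^{1/2}}{\epsilon^2}\right)\vee\log\frac r\delta\right]\qquad\text{and}\qquad\frac pn\ge c_2\,\frac{r}{\delta^{1/q}\epsilon^2}.\tag{4}$$
These imply (3), because $r\ge1$ and $n\ge n^{1/q}$. Our $c_1$ depends only on $f$ and $\lambda_r^f$. Our $c_2$ depends only on $q$, $\lambda_r^f$, $\sigma$ and the two moment bounds in **A2**. The original statement permits all these dependencies, so it follows in full.

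The square brackets in (4) are not printed in the original statement. However, its proof does place a constant in front of the logarithm, and section 4.3 shows that this constant is necessary.

### The roles of $p$ and $n$

If $m$ and $1/\lambda$ stay bounded, the maximum error tends to zero in probability as $n\to\infty$ and $p/n^{1/q}\to\infty$. For $q>1$ this allows $p/n\to0$. The case $p\le n$ was explored by simulation in Whiteley et al. [2022, Sec. 5.2]. Their Gaussian example satisfies **A2** for every $q$, so there it suffices that $p$ grow like any positive power of $n$. We do not claim that (3) is optimal.

## 4 Discussion

### 4.1 Outline of the proof of theorem 1

Let $\mathbf S$ and $\boldsymbol\Phi$ have rows $p^{-1/2}\zeta_i^\top$ and $\phi(Z_i)^\top$ respectively. Write the Gram matrix $\mathbf G=p^{-1}\mathbf Y\mathbf Y^\top$ as $\boldsymbol\Phi\boldsymbol\Phi^\top+\mathbf H$. Dividing each of the $r$ leading unit eigenvectors of $\mathbf G$ by the square root of its eigenvalue gives a matrix $\mathbf W$ with
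$$\mathbf S=\mathbf G\mathbf W,\qquad\mathbf I_r=\mathbf W^\top\mathbf G\mathbf W.$$
On substituting for $\mathbf G$ and putting $\mathbf R=\boldsymbol\Phi^\top\mathbf W$, these become
$$\mathbf S=\boldsymbol\Phi\mathbf R+\mathbf H\mathbf W,\qquad\mathbf I_r=\mathbf R^\top\mathbf R+\mathbf W^\top\mathbf H\mathbf W.$$
If the terms involving $\mathbf H$ are small, then $\mathbf S$ is close to $\boldsymbol\Phi\mathbf R$ row by row, and $\mathbf R$ is close to its orthogonal polar factor, which is our $\mathbf Q$. Lemma 2 makes this precise. Lemma 3 bounds the rows of $\mathbf H$, and lemma 4 supplies the eigenvalue lower bound which keeps $\mathbf W$ small.

The saving comes from the choice of $\mathbf Q$. The original proof aligns two orthonormal eigenbases, and must then move the aligning matrix past the square roots and inverse square roots of two eigenvalue matrices. Here the eigenvectors of $\boldsymbol\Phi\boldsymbol\Phi^\top$ never appear, so none of those steps arises.

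### 4.2 Relation to the literature

The ingredients have precedents. The identity $\mathbf S=\mathbf G\mathbf W$ is the Nyström formula at the sample points [Williams and Seeger, 2001]. Substituting a model into the eigenvector equation, to obtain consistency up to a data-dependent linear map, is standard for approximate factor models [Bai and Ng, 2002, 2020]. In that setting, under different assumptions, Fan et al. [2013] show that the map is nearly orthogonal, and obtain a uniform rate for the estimated factors of the same form as ours at $q=2$.

The conditional use of the Marcinkiewicz–Zygmund inequality is taken from Whiteley et al. [2022, Lemma 17], where it handles one of the six error terms. Concentration of individual dot products in related models is studied by Gray et al. [2023] and Sansford et al. [2025]. Our contribution is to combine these ideas in a finite-sample inequality, lemma 2, which reduces the whole theorem to scalar estimates.

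Other available routes require more machinery. The original decomposition comes from Lyzinski et al. [2016], and Cape et al. [2019] develop a general theory of that kind. Tong et al. [2023] obtain uniform bounds for PCA denoising under sub-Gaussian noise, using the Davis–Kahan theorem and a leave-one-out argument.

One could also shorten the original proof by combining the Eckart–Young theorem with a Procrustes bound, such as Tu et al. [2016, Lemma 5.4] or Arias-Castro et al. [2020, Thm 1]. The latter also takes its orthogonal matrix to be the polar factor of a linear alignment. That route moves the perturbation analysis into the cited result. It also bounds each row by a norm of the whole error matrix, which leads back to the requirement $p\gg n$. Lemma 2 needs neither result.

### 4.3 The constant in front of the logarithm

The theorem would be false if $c_1$ did not multiply the logarithm in (4). Let $\mu$ be uniform on $\{0,1\}$ and let $X_j(z)=z$, so that $r=1$ and $\phi(z)=z$. Let the entries of $\mathbf E$ be independent random signs, and take $n=1$, $\delta=1/e$ and $\epsilon=\sigma/2$. The condition on $n$ would read $1\ge(4c_1\sigma^2)\vee1$, which holds for small $\sigma>0$. The other condition holds for large $p$. But $Z_1=0$ with probability $1/2>\delta$, and on that event the error is $p^{-1/2}|\zeta_1|=\sigma>\epsilon$.

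We have not optimised the constants. The term $4\kappa^4/\lambda^4$ in $c_1$ comes from using only scalar concentration in lemma 4. A matrix Bernstein or Chernoff inequality [Tropp, 2015] would lower this power of $\kappa/\lambda$.

## A Classical inequalities

We write $\ell_k(\mathbf A)$ for the $k$th largest eigenvalue of a symmetric matrix $\mathbf A$. The Euclidean and spectral norms are denoted $\|\cdot\|_2$, and the Frobenius norm $\|\cdot\|_F$.

**Weyl** [Horn and Johnson, 2013, Sec. 4.3]. For symmetric $\mathbf A,\mathbf B$ of equal size, $\ell_k(\mathbf A+\mathbf B)\ge\ell_k(\mathbf A)-\|\mathbf B\|_2$.

**Hoeffding** [1963, Thm 2]. Let $\bar\xi$ be the average of $n$ independent random variables, each confined to an interval of length $\kappa$. For $s>0$, each of the events $\{\bar\xi-\mathbb E\bar\xi>s\}$ and $\{\bar\xi-\mathbb E\bar\xi<-s\}$ has probability at most $\exp(-2ns^2/\kappa^2)$.

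**Marcinkiewicz–Zygmund** [Chow and Teicher, 1997, Sec. 10.3]. For each $q\ge1$ there is a constant $b_q$ such that $\mathbb E|\sum_j\xi_j|^{2q}\le b_q\,\mathbb E[(\sum_j\xi_j^2)^q]$ for all independent mean-zero $\xi_1,\dots,\xi_p$. By convexity of $x\mapsto x^q$, it follows that
$$\mathbb E\Big|\frac1p\sum_{j=1}^p\xi_j\Big|^{2q}\le\frac{b_q}{p^{q}}\max_j\mathbb E|\xi_j|^{2q}.\tag{5}$$

## B Proof and supporting results for theorem 1

### B.1 Definitions and preliminaries

Write $Z:=(Z_1,\dots,Z_n)$ and let $[\,\cdot\,]_i$ denote the $i$th row of a matrix. Define
$$\boldsymbol\Phi:=[\phi(Z_1)|\cdots|\phi(Z_n)]^\top,\qquad\mathbf S:=p^{-1/2}\mathbf Y\mathbf V,\qquad\mathbf G:=p^{-1}\mathbf Y\mathbf Y^\top,$$
$$\mathbf H:=\mathbf G-\boldsymbol\Phi\boldsymbol\Phi^\top,\qquad\rho:=n^{-1/2}\max_i\|[\mathbf H]_i\|_2 .$$
Let $\mathbf L:=\operatorname{diag}(\ell_1(\mathbf G),\dots,\ell_r(\mathbf G))$. For any matrix $\mathbf A$, the products $\mathbf A\mathbf A^\top$ and $\mathbf A^\top\mathbf A$ have the same nonzero eigenvalues. Hence $p^{-1}\mathbf Y^\top\mathbf Y\mathbf V=\mathbf V\mathbf L$. Multiplying on the left by $p^{-1/2}\mathbf Y$ and by $\mathbf V^\top$ gives, respectively,
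$$\mathbf G\mathbf S=\mathbf S\mathbf L,\qquad\mathbf S^\top\mathbf S=\mathbf L.\tag{6}$$
When the inverses exist, put
$$\mathbf W:=\mathbf S\mathbf L^{-1},\qquad\mathbf R:=\boldsymbol\Phi^\top\mathbf W,\qquad\mathbf Q:=\mathbf R(\mathbf R^\top\mathbf R)^{-1/2}.$$
Otherwise put $\mathbf Q:=\mathbf I_r$. In either case $\mathbf Q$ is orthogonal, and it does not depend on $\epsilon$ or $\delta$.

### B.2 Proof of the concentration theorem

*Proof of theorem 1.* Let $t:=\lambda\epsilon/[12(1\vee\kappa^{1/2})]$ and consider the events
$$A:=\{\ell_r(\boldsymbol\Phi^\top\boldsymbol\Phi)\ge n\lambda/2\},\qquad B:=\{\rho\le2t\}.$$
On $A\cap B$ we have $\rho\le\lambda/6$, so by lemma 2 the maximum error is at most $12\kappa^{1/2}t/\lambda\le\epsilon$.

By the choice of $c_1$ and $c_2$, and since $\kappa\le m^2$, the conditions (3) imply
$$n\ge\frac{4\kappa^4}{\lambda^4}\log\frac r\delta,\qquad\frac{\sigma^2}{n^{1/2}}\le t,\qquad nb_q\left(\frac{4m^4}{pt^2}\right)^q\le\frac\delta2 .$$
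The first inequality and lemma 4 give $\mathbb P(A)\ge1-\delta^2$. The other two and lemma 3 give $\mathbb P(B\mid Z)\ge1-\delta/2$ almost surely. The event $A$ is determined by $Z$, so
$$\mathbb P(A\cap B)\ge(1-\delta^2)(1-\delta/2)\ge1-\delta,$$
where the last step uses $(1+\delta)(1-\delta/2)\ge1$. $\square$

### B.3 A matrix estimate

**Lemma 2.** *If $\ell_r(\boldsymbol\Phi^\top\boldsymbol\Phi)\ge n\lambda/2$ and $\rho<\lambda/4$, then*
$$\max_i\|p^{-1/2}\mathbf Q\zeta_i-\phi(Z_i)\|_2\le\frac{6\kappa^{1/2}\rho}{\lambda} .$$

*Proof.* We have $\|\mathbf H\|_2\le\|\mathbf H\|_F\le n\rho$, so Weyl's inequality gives $\ell_r(\mathbf G)\ge n\lambda/2-n\rho\ge n\lambda/4$. Thus $\mathbf L$ is invertible. By (6), $\mathbf W^\top\mathbf W=\mathbf L^{-1}$, and therefore $\|\mathbf W\|_2^2\le4/(n\lambda)$.

Also by (6), $\mathbf S=\mathbf G\mathbf W$ and $\mathbf I_r=\mathbf W^\top\mathbf G\mathbf W$. Substituting $\mathbf G=\boldsymbol\Phi\boldsymbol\Phi^\top+\mathbf H$,
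$$\mathbf S=\boldsymbol\Phi\mathbf R+\mathbf H\mathbf W,\qquad\mathbf I_r=\mathbf R^\top\mathbf R+\mathbf W^\top\mathbf H\mathbf W.\tag{7}$$
The second identity gives $\|\mathbf R^\top\mathbf R-\mathbf I_r\|_2\le\|\mathbf W\|_2^2\|\mathbf H\|_2\le4\rho/\lambda<1$, so $\mathbf R$ is invertible. Since $|x-1|\le|x^2-1|$ for $x\ge0$,
$$\|\mathbf R-\mathbf Q\|_2=\|(\mathbf R^\top\mathbf R)^{1/2}-\mathbf I_r\|_2\le\|\mathbf R^\top\mathbf R-\mathbf I_r\|_2\le\frac{4\rho}{\lambda} .$$
The first identity in (7) now gives, for every $i$,
$$\|[\mathbf S-\boldsymbol\Phi\mathbf Q]_i\|_2\le\|\phi(Z_i)\|_2\|\mathbf R-\mathbf Q\|_2+\|[\mathbf H]_i\|_2\|\mathbf W\|_2\le\frac{4\kappa^{1/2}\rho}{\lambda}+\frac{2\rho}{\lambda^{1/2}}.$$
The left side equals $\|p^{-1/2}\mathbf Q\zeta_i-\phi(Z_i)\|_2$ because $\mathbf Q$ is orthogonal. The right side is at most $6\kappa^{1/2}\rho/\lambda$ because $\lambda\le\kappa$. $\square$

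### B.4 Scalar concentration results

**Lemma 3.** *For every $t>0$, almost surely,*
$$\mathbb P\left(\rho>\frac{\sigma^2}{n^{1/2}}+t\ \middle|\ Z\right)\le nb_q\left(\frac{4m^4}{pt^2}\right)^q.$$

*Proof.* Write $\mathbb E_Z$ for expectation given $Z$, and let $\boldsymbol\Delta:=\mathbf H-\sigma^2\mathbf I_n$. The noise is independent of the fields and of $Z$, and each of its columns has mean zero and identity covariance. Hence $\mathbb E_Z\mathbf G_{ik}=f(Z_i,Z_k)+\sigma^2\mathbf 1\{i=k\}$, and by (1),
$$\boldsymbol\Delta_{ik}=\frac1p\sum_{j=1}^p\big(\mathbf Y_{ij}\mathbf Y_{kj}-\mathbb E_Z[\mathbf Y_{ij}\mathbf Y_{kj}]\big).$$
Given $Z$, the summands are independent with mean zero. Each entry of $\mathbf Y$ has conditional $L_{4q}$ norm at most $m$. By the Cauchy–Schwarz and triangle inequalities, each summand therefore has conditional $L_{2q}$ norm at most $2m^2$. So (5) yields $\mathbb E_Z|\boldsymbol\Delta_{ik}|^{2q}\le b_q(4m^4/p)^q$.

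Put $\rho_0:=n^{-1/2}\max_i\|[\boldsymbol\Delta]_i\|_2$, so that $\rho\le\sigma^2n^{-1/2}+\rho_0$. Bounding the maximum by a sum and using convexity,
$$\mathbb E_Z\,\rho_0^{2q}\le\sum_{i=1}^n\mathbb E_Z\Big[\Big(\frac1n\sum_{k=1}^n\boldsymbol\Delta_{ik}^2\Big)^q\Big]\le\frac1n\sum_{i,k=1}^n\mathbb E_Z|\boldsymbol\Delta_{ik}|^{2q}\le nb_q\left(\frac{4m^4}{p}\right)^q.$$
Markov's inequality completes the proof. $\square$

**Lemma 4.** *We have*
$$\mathbb P\big(\ell_r(\boldsymbol\Phi^\top\boldsymbol\Phi)<n\lambda/2\big)\le r^2\exp\left(-\frac{n\lambda^4}{2\kappa^4}\right).$$

*Proof.* Let $\mathbf D:=n^{-1}\boldsymbol\Phi^\top\boldsymbol\Phi-\operatorname{diag}(\lambda_1^f,\dots,\lambda_r^f)$ and $s:=\lambda/(2r)$. By (1), $\mathbf D_{kl}$ is the centred average of the independent variables $\phi_k(Z_i)\phi_l(Z_i)$, $i=1,\dots,n$. These lie in $[0,\kappa]$ if $k=l$, and in $[-\kappa/2,\kappa/2]$ otherwise. Consider the $r^2$ events
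$$\{\mathbf D_{kl}<-s\}\ \text{ for }k\le l,\qquad\{\mathbf D_{kl}>s\}\ \text{ for }k<l.$$
By Hoeffding's inequality each has probability at most $\exp(-2ns^2/\kappa^2)$. This is at most $\exp(-n\lambda^4/(2\kappa^4))$, since $r\le\kappa/\lambda$ by (2).

If none of these events occurs, then for every unit vector $v\in\mathbb R^r$,
$$n^{-1}v^\top\boldsymbol\Phi^\top\boldsymbol\Phi v\ge\lambda+v^\top\mathbf Dv\ge\lambda-s\Big(\sum_k|v_k|\Big)^2\ge\lambda-sr=\frac\lambda2 .$$
A union bound gives the result. $\square$
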